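\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Sh}{\widehat{\Sigma}}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Alternating Minimization for Structured Dictionary Learning Converges from Almost All of a Ball of Optimal Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary sparsifying transform can be learned by alternating between keeping the $s$ largest coefficients of each signal and solving a Procrustes problem. Ravishankar, Ma, and Needell proved that this method converges linearly to the generating transform from a small neighborhood. For Gaussian coefficients, their neighborhood shrinks to a point as the data set grows. We study the same algorithm on their Gaussian model, with a fixed fraction $s/n<1/2$ of nonzeros and slightly more than $n^2$ signals in dimension $n$. We prove exact recovery from all but a vanishing fraction of the unitary matrices within Frobenius distance $(1-n^{-b})\sqrt{2n}$ of the generating transform, where $b>0$ is a constant. The radius $\sqrt{2n}$, which is the typical distance of an unrelated unitary matrix, is optimal. We also describe the whole trajectory: an initial correlation $\rho$ leads to a slow phase of order $\rho^{-2}$ iterations, followed by linear convergence with factor $s/n+o(1)$.
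\end{abstract}

\section{Introduction}\label{sec1}

Many signals have sparse representations in a suitable basis, and learning that basis from examples is a standard tool in imaging \cite{ksvd,rb}. The methods used in practice alternate between updating the sparse coefficients and updating the basis. They often succeed from starting points far outside the neighborhoods covered by their theory.

Recovery without a warm start is known for several other algorithms, based on linear programming \cite{sww}, optimization over the sphere \cite{sqw,bjs}, or the refinement of one atom at a time \cite{iar}. For alternating methods with synthesis dictionaries, local guarantees appear in \cite{aajn}. The largest regions of contraction that we know of are due to Pali and Schnass \cite{ps} and Ruetz and Schnass \cite{rs}. They showed that a distant starting point can be allowed if its cross-Gram matrix with the true dictionary is diagonally dominant. The convergence theorem of \cite{rs} assumes coefficients bounded away from zero, sparsity $O(n/\log n)$, and new samples in each iteration.

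This work concerns the unitary problem. Given an $n\times N$ data matrix $P$ and a sparsity level $s$, one seeks a transform $W$ and coefficients $Z$ that solve
\begin{equation}\label{eq:prob}
\min_{W,Z}\|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=I,\quad \|Z_{(\cdot,j)}\|_0\le s\ \ \forall j .
\end{equation}
Both partial minimizations are explicit. Let $H_s$ keep the $s$ entries of largest magnitude in a vector and set the others to zero. Let $\pol(B)=VU^T$, where $B=V\Sigma U^T$ is a full singular value decomposition. Alternating the two minimizations gives Algorithm~\ref{alg}. Our results hold however ties and non-unique decompositions are resolved.

\begin{algorithm}
\caption{Alternating minimization for \eqref{eq:prob}, as in \cite{rmn1}}\label{alg}
\KwIn{data $P$, sparsity $s$, initial transform $W^0$}
\For{$t=1,2,\dots$}{
$Z^t_{(\cdot,j)}=H_s(W^{t-1}P_{(\cdot,j)})$ for all $j$\;
$W^t=\pol(Z^tP^T)$\;}
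\end{algorithm}

Ravishankar, Ma, and Needell \cite{rmn1} proved local linear convergence of Algorithm~\ref{alg} to a generating pair $(W^*,Z^*)$, under a spectral condition on $Z^*$. In \cite{rmn2} they verified this condition for random coefficients as $N\to\infty$, with limiting factor $\sqrt{(s-1)/(n-1)}$. Their radius is chosen so that the first iteration finds every support. It is therefore at most $1/(2\sqrt s)$, and for Gaussian coefficients it tends to zero as $N$ grows. Liang, Zhang, Fattahi, and Zhang \cite{lzfz} analyzed the variant with a fixed threshold. For $s/n<1/2$ and coefficients bounded away from zero, they obtained a Frobenius radius of order $1/\sqrt s$, using $O(n)$ samples at linear sparsity.

Here we prove that, on the Gaussian model of \cite{rmn1} with linear sparsity, Algorithm~\ref{alg} converges to $W^*$ from almost all of the ball of radius $(1-n^{-b})\sqrt{2n}$. The algorithm is unchanged and reuses the same data throughout. We also show that the statement fails at radius $\sqrt{2n}$, and that a linear bound valid for \emph{every} starting point already fails at radius of order $1/n$. In exchange for the larger radius, we assume a random model and use more samples than \cite{lzfz}.

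\section{Convergence Analysis}\label{sec2}

At these distances the sparse coding step misses a constant fraction of a typical support, so the analysis cannot rest on support recovery. We show instead that one iteration acts approximately as an explicit map on the eigenvalues of $W^tW^{*T}$.

\subsection{Notation}

All matrices are real, and $O(n)$ is the group of unitary (orthogonal) matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Gamma_A$ for the projector onto the coordinates in a set $A$. The \emph{angles} $\phi_1,\dots,\phi_n\in[0,\pi]$ of $Q\in O(n)$ are the absolute values of the arguments of its eigenvalues. Put
\[
a(Q)=\frac{\tr Q}{n},\qquad \sigma(Q)=\|Q-I\|,\qquad
\nu(Q)=\frac{\|Q-Q^T\|_F}{2\sqrt n}=\Big(\frac1n\sum_k\sin^2\phi_k\Big)^{1/2}.
\]
Then $\nu(Q)\le \|Q-I\|_F/\sqrt n=\sqrt{2(1-a(Q))}\le\sigma(Q)$.

The letter $g$ denotes a standard Gaussian variable. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We use their basic properties, covering bounds, Bernstein's inequality, and Gaussian concentration as in \cite{versh}. Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ below and on parameters declared fixed, and $n$ is always sufficiently large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

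\subsection{Assumptions}

Fix $\kappa\in(0,1/4)$, which may be arbitrarily small, and let $\theta=s/n$.
\begin{enumerate}[label=$(A_{\arabic*})$]
\item \textbf{Generative model:} $W^*P=Z^*$ for a fixed $W^*\in O(n)$, and $\|P\|=1$.
\item \textbf{Sparsity:} $Z^*$ is a positive multiple of $[z_1,\dots,z_N]$. The $z_j$ are independent copies of a vector $z$ whose support $S$ is a uniformly random set of size $s$ and whose nonzero entries are independent standard Gaussians.
\item \textbf{Dimensions:} $\kappa\le\theta\le 1/2-\kappa$ and $N\ge n^{2+\kappa}$.
\item \textbf{Initialization:} $W^0$ is independent of the data and is uniform, with respect to Haar measure, on $\mathcal B_\epsilon=\{W\in O(n):\|W-W^*\|_F\le\epsilon\}$.
\end{enumerate}
Assumption $(A_2)$ is the model of the conjecture and the experiments in \cite{rmn1}. The scale of the data has no effect on $W^t$. We impose no spectral condition and no lower bound on the nonzero coefficients. Assumption $(A_4)$ measures the fraction of the ball from which the algorithm succeeds.

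\subsection{Main Results and Proofs}

Theorem~\ref{thm1} is the main result. After its proof, Theorem~\ref{thm2} allows more general initializations and describes the trajectory, and Proposition~\ref{prop} gives the matching negative results.

\begin{theorem}\label{thm1}
There are $b,c,C>0$, depending only on $\kappa$, with the following property. Suppose that $n\ge C$, that $(A_1)$--$(A_4)$ hold, and that $\epsilon>0$ satisfies
\[
\rho:=1-\frac{\epsilon^2}{2n}\ \ge\ n^{-b}.
\]
Then, with probability at least $1-n^{-5}$, the iterates of Algorithm~\ref{alg} satisfy, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|W^t-W^*\|_F\le q^{\,t-t_*}\epsilon,\qquad \|Z^{t+1}-Z^*\|_F\le 2q^{\,t-t_*}\epsilon,
\end{equation}
where $q=s/n+n^{-c}$ and $t_*=C/\rho^2$.
\end{theorem}

Every $\epsilon\le(1-n^{-b})\sqrt{2n}$ is allowed. By Markov's inequality, with probability at least $1-n^{-2}$ over the data, \eqref{eq:main} holds on all but a fraction $n^{-3}$ of $\mathcal B_\epsilon$.

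For the proof, put $Q^t=W^tW^{*T}$. Then $\|W^t-W^*\|_F=\|Q^t-I\|_F$ and
\[
Q^{t+1}=\pol\Mh(Q^t),\qquad \Mh(Q)=\frac1{\theta N}\sum_{j=1}^NH_s(Qz_j)z_j^T .
\]
We write $\Sh=\Mh(I)$, which has mean $I$. The proof treats in turn the initialization, the sparse coding step, the operator update step, and the iteration.

\medskip
\subsubsection{The initialization}
Call $R\in O(n)$ \emph{$\lambda$-regular} if
\begin{enumerate}[label=(R\arabic*)]
\item for every $\xi\ge n^{-1/4}$, at most $\xi n$ angles of $R$ exceed $\pi-\xi$;
\item $\nu(R)\ge\lambda\sigma(R)>0$.
\end{enumerate}
Condition (R1) implies
\begin{equation}\label{eq:nu}
\nu(R)^2\ge c(1-a(R))^3\qquad\text{if }1-a(R)\ge4n^{-1/4}.
\end{equation}
Indeed, let $\xi=(1-a(R))/4$. The average of $1-\cos\phi_k$ is $4\xi$, and the angles above $\pi-\xi$ contribute at most $2\xi$ to it. All other angles satisfy $\sin^2\phi_k\ge c\xi^2(1-\cos\phi_k)$.

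\begin{lemma}\label{lem:ball}
There is an absolute constant $\lambda>0$ such that, under $(A_4)$, $Q^0$ is $\lambda$-regular w.o.p., uniformly in $0<\epsilon\le\sqrt{2n}$.
\end{lemma}

\begin{proof}
Let $Q$ be Haar distributed, $\mathcal E=\tr(I-Q)$, and $r=\epsilon^2/2\le n$. The law of $Q^0$ is that of $Q$ given $\mathcal E\le r$.

\emph{Condition (R1).} Let $d_1$ be the $L^1$ Wasserstein distance between the spectral measure of $Q$ and the uniform measure on the circle. By \cite[Cor.~2.7]{mm}, $\PP(d_1\ge Cn^{-2/3}+x)\le e^{-cn^2x^2}$. Thus $d_1\le n^{-3/5}$ w.o.p. A Lipschitz test function then bounds the fraction of angles above $\pi-\xi$ by $2\xi/\pi+Cn^{-3/5}/\xi\le\xi$. So $Q$ satisfies (R1) w.o.p.

On each component of $O(n)$, Weyl's formula \cite{meckes} gives the increasingly ordered nontrivial angles, one from each conjugate pair, a density on $[0,\pi]^m$ of the form
\[
\prod_{j<k}(\cos\phi_j-\cos\phi_k)_+^2\prod_k\ell(\phi_k).
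\]
This density is log-supermodular, because $x\mapsto x_+^2$ is log-concave. Under such a density, an increasing event and a decreasing event are nonpositively correlated (the FKG inequality, see \cite{kr}). The failure of (R1) is increasing, and $\{\mathcal E\le r\}$ is decreasing. Hence, on each component, conditioning on $\mathcal E\le r$ does not increase the probability of failure.

\emph{A formula for $\mathcal E$.} We use a representation of the kind in \cite{kn}. Let $x_1,\dots,x_n$ be independent, where $x_k$ is a coordinate of a uniform unit vector in $\mathbb R^k$. Then
\[
(\tr Q,\ Q_{11})\ \overset{d}{=}\ \Big(x_n+\sum_{k<n}x_kx_{k+1},\ x_n\Big).
\]
To see this, write $Qe_1=x_ne_1+(1-x_n^2)^{1/2}e$ with $e\perp e_1$. Factor $Q$ as the plane rotation taking $e_1$ to $Qe_1$, times $1\oplus Q'$. Then $Q'$ is Haar distributed on $O(n-1)$ and independent of $Qe_1$, and $\tr Q=x_n+\tr Q'-(1-x_n)e^TQ'e$. The formula follows by induction.

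Put
\[
d=1-x_n,\qquad \mathcal E'=1-|x_{n-1}|+\sum_{k\le n-2}(1-|x_kx_{k+1}|).
\]
These variables are independent. Denote their distribution functions by $D$ and $\Psi$. We always have $\mathcal E\ge\mathcal E'+d$, and $\mathcal E\le\mathcal E'+2d$ if $x_1,\dots,x_{n-1}\ge0$. Signs are independent of magnitudes, so for $y>0$,
\begin{equation}\label{eq:ball1}
\PP(\mathcal E\le r)\ge2^{-n}D(y)\Psi(r-2y).
\end{equation}
Covering a spherical cap by smaller caps gives $D(2y)\le C^nD(y/4)$. We also claim that
\begin{equation}\label{eq:ball2}
\Psi(\mu y)\ge\mu^{cn^2}\Psi(y)\qquad(0<y\le n/4,\ \ 1\le\mu\le2).
\end{equation}
Apply the bijection $x\mapsto\tilde x=x/(\mu-(\mu-1)x)$ of $[0,1]$ to each $|x_k|$ with $k<n$. It fixes $|x_1|=1$ and has derivative at least $1/\mu$. Bernoulli's inequality gives $x^\mu\le\tilde x\le x$. Since $1-v^\mu\le\mu(1-v)$ on $[0,1]$, the set $\{\mathcal E'\le y\}$ is mapped into $\{\mathcal E'\le\mu y\}$.

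For $k\ge2$, the density of $|x_k|$ is proportional to $(1-x^2)^{(k-3)/2}$. The ratio $(1-\tilde x^2)/(1-x^2)$ lies in $[1,\mu]$, and for $x\ge1/2$ it is at least $1+(\mu-1)/16\ge\mu^{1/16}$. If $\mathcal E'\le n/4$, at most $n/2$ of the $|x_k|$ are below $1/2$. The exponents $(k-3)/2$ of the others sum to at least $cn^2$. So the density ratio times the Jacobian is at least $\mu^{cn^2-n-1}$, which proves \eqref{eq:ball2}.

\emph{Condition (R2).} By \eqref{eq:ball1} with $y=r/4$ and \eqref{eq:ball2},
\[
\PP(\mathcal E\le r/4\mid\mathcal E\le r)\le2^n\Psi(r/4)/\Psi(r/2)\le2^{n-cn^2}.
\]
Thus $1-a(Q^0)\ge r/(4n)$ w.o.p. If $0<y<r\le n/4$, the same bounds give
\[
\PP(y<d\le2y\mid\mathcal E\le r)\le\frac{D(2y)\Psi(r-y)}{2^{-n}D(y/4)\Psi(r-y/2)}\le C^ne^{-cn^2y/r}.
\]
For $y\ge r$ the left side is zero. Sum over $y=2^lKr/n$, $l\ge0$, with $K$ a large constant. Since $\|(Q-I)e_1\|^2=2d$, we get $\|(Q^0-I)e_1\|^2\le2Kr/n$ except with probability $20^{-n}$. The law of $Q^0$ is invariant under conjugation, so $e_1$ can be replaced by any fixed unit vector. A $1/2$-net with at most $5^n$ points gives $\sigma(Q^0)^2\le Cr/n$ w.o.p. For $r>n/4$ this bound is trivial.

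Hence $\sigma(Q^0)^2\le C(1-a(Q^0))$ w.o.p. If all angles are at most $\pi/2$, then $\nu(Q^0)^2\ge1-a(Q^0)$, and (R2) follows. Otherwise $1-a(Q^0)\ge c$, and (R2) follows from \eqref{eq:nu}.
\end{proof}

\subsubsection{The sparse coding step}
The cutoff used by $H_s$ is random and couples all coordinates. To control its effect in spectral norm, we need cancellation that is uniform in the cutoff.

Let $x$ be a centered Gaussian vector of dimension at most $n$, with covariance at most $I$ and variances $v_i$. Coordinates with $v_i=0$ are ignored. Call an index set $A$ \emph{ordered} if $|x_i|\ge|x_k|-n^{-15}$ whenever $i\in A$ and $k\notin A$. For a vector $u$ with $\|u\|\le1$ and an interval $J\subset[0,\infty)$, put $x_i^J=x_i\ind\{|x_i|\in J\}$ and
\[
X(J)=\sum_iu_ix_i^J,\qquad Y(J)=\max_{A\text{ ordered}}\Big|\sum_{i\in A}u_ix_i^J\Big|,\qquad
m(J)=\sum_i\frac{u_i^2}{v_i}\EE (x_i^J)^2,\qquad \beta(J)=\max_i\frac{\|x_i^J\|_{\psi_2}}{\sqrt{v_i}}.
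\]
Direct integration gives $\beta(J)\le C$ and
\begin{equation}\label{eq:m}
m([r,r'])\le C\log(r'/r),\qquad m([r,\infty))\le Ce^{-r^2/4}.
\end{equation}
If all $v_i\ge1/2$, then also
\begin{equation}\label{eq:m2}
m([0,r])\le Cr^3,\qquad\beta([0,r])\le Cr.
\end{equation}

\begin{lemma}\label{lem:max}
We have $\|X(J)\|_{L^2}\le\sqrt{m(J)}$ and
\[
\|Y(J)\|_{L^2}\le C\sqrt{m(J)}\log n+n^{-14},\qquad \|Y(J)\|_{\psi_2}\le C\beta(J)\sqrt{\log n}+n^{-14}.
\]
\end{lemma}

\begin{proof}
We use the Gaussian Brascamp--Lieb inequality \cite[Thm.~1(i)]{cdp}: if the covariance of $x$ is at most $\diag(p_iv_i)$, then $\EE\prod_if_i(x_i)\le\prod_i(\EE f_i(x_i)^{p_i})^{1/p_i}$ for all measurable $f_i\ge0$. Take $p_i=1/v_i$ and $f_i=e^{\mu\ell_i}$, where $\ell_i(x_i)$ is centered and sub-Gaussian. Expanding at $\mu=0$, and then using all real $\mu$, gives
\begin{equation}\label{eq:bl}
\Big\|\sum_i\ell_i(x_i)\Big\|_{L^2}^2\le\sum_i\frac{\|\ell_i(x_i)\|_{L^2}^2}{v_i},\qquad
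\Big\|\sum_i\ell_i(x_i)\Big\|_{\psi_2}^2\le C\sum_i\frac{\|\ell_i(x_i)\|_{\psi_2}^2}{v_i}.
\end{equation}
This proves the first claim.

Partition $[0,n)$ into half-open cells of length $n^{-15}$, and add the cell $[n,\infty)$. Let $J_l$ be the intersections of these cells with $J$, and let $X_l^+=\sum_i|u_ix_i^{J_l}|$. For an ordered set $A$, the magnitude $|x_i|$ determines whether $i\in A$ except in two consecutive cells. Hence
\[
Y(J)\le\max_l\Big|X\Big(\bigcup_{k\ge l}J_k\Big)\Big|+2\max_lX_l^+ .
\]
The density of $|x_i|$ at $r$ is at most $C/r$, and the last cell has negligible mass. So $\EE X_l^+\le C\sqrt n\,n^{-15}$. After centering, each of the polynomially many variables in the two maxima has $\psi_2$ norm at most $C\beta(J)$, by \eqref{eq:bl}. This proves the $\psi_2$ bound.

For the $L^2$ bound, \eqref{eq:bl} gives $\sum_l\operatorname{Var}X_l^+\le m(J)$, which controls the second maximum. For the first we use the Rademacher--Menshov argument. Split each union into dyadic blocks of cells, with at most one block at each of $C\log n$ scales. Since $m$ is additive, the largest value of $|X|$ over the blocks of one scale has $L^2$ norm at most $\sqrt{m(J)}$. Summing over the scales finishes the proof.
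\end{proof}

We next pass from expectations to the data. For any fixed family of at most $\exp(Cn^2\log n)$ functions $\ell$, Bernstein's inequality and $(A_3)$ show that w.o.p.
\begin{equation}\label{eq:bern}
\Big|\frac1N\sum_j\ell(z_j)-\EE\ell(z)\Big|\le n^{-\kappa/3}\|\ell(z)\|_{\psi_1}\qquad\text{for all $\ell$ in the family.}
\end{equation}
We assume \eqref{eq:bern} for the few families that occur below. First, the functions $u^Tzz^Tu'$, with $u,u'$ in a $1/6$-net of the unit sphere, give $\|\Sh-I\|\le n^{-\kappa/4}$.

Fix an $n^{-30}$-net $\mathcal N\subset O(n)$ in spectral norm, with $\log|\mathcal N|\le Cn^2\log n$. Call $Q'\in O(n)$ a \emph{neighbor} of $Q\in\mathcal N$ if $\|Q'-Q\|\le n^{-30}$. Given a map $h$ associated with $Q$, let
\[
G_u=\sup|u^T(H_s(Q'z)-h(z))|,
\]
where the supremum is over all neighbors and all resolutions of ties. Suppose that every unit vector $u$ satisfies $\|G_u\|_{L^2}\le\omega$ and $\|G_u\|_{\psi_2}+\|u^T(h(z)-z)\|_{\psi_2}\le K$. Apply \eqref{eq:bern} to $G_u|z^Tu'|$ and $u^T(h(z)-z)z^Tu'$, with $Q\in\mathcal N$ and $u,u'$ in the net of the sphere. For every neighbor $Q'$ we obtain
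\begin{equation}\label{eq:unif}
\big\|\Mh(Q')-\Sh-\theta^{-1}\EE[(h(z)-z)z^T]\big\|\le C(\omega+Kn^{-\kappa/3}).
\end{equation}
This bound is uniform, so it applies to iterates that depend on the data.

Three facts help to estimate $\omega$ and $K$. By H\"older's inequality, the complement of a w.o.p.\ event contributes at most $Kn^{-100}$ to $\omega$. The variable $\|z\|\ind\{\|z\|>n\}$ has bounded $\psi_2$ norm and vanishes w.o.p., while $\|Q'z-Qz\|\le n^{-29}$ when $\|z\|\le n$. Finally, $H_s$ gives a best $s$-sparse approximation, so, as in \cite[Lemma~1]{rmn2},
\begin{equation}\label{eq:two}
\|H_s(Q'z)-z\|\le2\|(Q'-I)z\|.
\end{equation}

For $Q\in O(n)$, write $y=Qz$. Given $S$, this vector is Gaussian with covariance at most $I$ and variances $v_i=\sum_{k\in S}Q_{ik}^2$. These variances lie in $[0,1]$ and sum to $s$. Let
\[
F_Q(r)=\frac1n\sum_i\PP(|y_i|>r).
\]
At least $s$ of the $v_i$ are positive, so $F_Q(0)\ge\theta$. Markov's inequality gives $F_Q(1)\le\theta$. At least $\theta n/2$ of the $v_i$ exceed $\theta/2$, so
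\begin{equation}\label{eq:slope}
-F_Q'(r)\ge c\qquad(0<r\le2).
\end{equation}
Hence there is a unique $\tau=\tau(Q)\in[0,1]$ with $F_Q(\tau)=\theta$. Let $h_\tau$ set to zero the entries of magnitude at most $\tau$, and put
\[
M(Q)=\theta^{-1}\EE[h_\tau(y)z^T],\qquad w=n^{-1/8}.
\]

\begin{lemma}\label{lem:thr}
For each $Q\in O(n)$, the $s$th largest magnitude in $y$ is w.o.p.\ within $2w$ of $\tau(Q)$. If $Q\in\mathcal N$ and $\tau(Q)\ge n^{-1/16}$, then $\|\Mh(Q')-M(Q)\|\le n^{-\kappa/10}$ for all neighbors $Q'$.
\end{lemma}

\begin{proof}
For $r\ge0$, take an even function $\ell$ that increases from $0$ on $[0,r]$ to $1$ on $[r+w,\infty)$, with $|\ell'|\le C/w$ and $|\ell''|\le C/w^2$. Given $S$, the sum $\sum_i\ell(y_i)$ is $C\sqrt n/w$-Lipschitz in the Gaussian entries of $z$. Exchanging one element of $S$ changes $(v_i)$ by at most $2$ in $\ell_1$ norm. Since $|\partial_v\EE\ell(\sqrt v g)|\le C/w^2$, such an exchange changes the conditional mean of the sum by at most $C/w^2$.

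By Gaussian concentration and Azuma's inequality, the sum deviates from its mean by more than any fixed multiple of $nw$ with probability at most $Ce^{-cnw^6}$. Take $r=\tau+w$ and, if it is nonnegative, $r=\tau-2w$. By \eqref{eq:slope}, w.o.p.\ fewer than $s$ magnitudes exceed $\tau+2w$ and more than $s$ exceed $\tau-2w$. This is the first claim.

For the second, take $h(z)=h_\tau(Qz)$ and apply Lemma~\ref{lem:max} to $y$, given $S$. If $\|z\|\le n$, the set selected by $H_s(Q'z)$ is ordered for $y$, and so is $\{i:|y_i|>\tau\}$. Thus $G_u\le2Y([0,\infty))+n^{-29}$. If $\|z\|>n$, then $G_u\le2\|z\|$. Therefore $K\le C\sqrt{\log n}$.

By the first claim, w.o.p.\ the two sets differ only where $|y_i|\in J=[\tau-3w,\tau+3w]$. In that case $G_u\le2Y(J)+n^{-29}$. By \eqref{eq:m}, $m(J)\le Cn^{-1/16}$, and so $\omega\le Cn^{-1/32}\log n$. Now apply \eqref{eq:unif}.
\end{proof}

\subsubsection{The operator update step}
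We need a perturbation bound that remains useful for nearly singular matrices. It restricts the Sylvester equation argument of Li \cite{li} to a subspace.

\begin{lemma}\label{lem:pol}
Let $V=\pol B$, $\bar V=\pol\bar B$, and $\bar H=\bar V^T\bar B$. Let $\Pi$ be an orthogonal projector that commutes with $\bar V$ and $\bar H$, and suppose that $\bar H\succeq\mu I$ on its range, where $\mu>0$. With $\sigma_{\min}$ denoting the least singular value,
\[
\|(V-\bar V)\Pi\|\le\frac{\|(B-\bar B)\Pi\|+\|(B-\bar B)^T\Pi\|}{\sigma_{\min}(B)+\mu}.
\]
\end{lemma}

\begin{proof}
The matrix $H=BV^T=VB^T$ satisfies $H\succeq\sigma_{\min}(B)I$, and
\[
H(V-\bar V)+(V-\bar V)\bar H=(B-\bar B)-V(B-\bar B)^T\bar V=:D.
\]
Multiplying by $\Pi$ gives $(V-\bar V)\Pi=\int_0^\infty e^{-rH}D\Pi e^{-r\bar H}\,dr$. Taking norms proves the bound.
\end{proof}

The following scalar functions describe the update far from $I$. Let
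\[
p_r(v)=\PP(vg^2>r^2),\qquad f_r(v)=\EE[g^2\ind\{vg^2>r^2\}],\qquad v_-(a)=\theta(1-a^2),\qquad v_+(a)=v_-(a)+a^2 .
\]
For $0\le a<1$, let $\tau_a\in(0,1]$ solve $\theta p_{\tau_a}(v_+(a))+(1-\theta)p_{\tau_a}(v_-(a))=\theta$. With $f_\pm=f_{\tau_a}(v_\pm(a))$, define
\begin{equation}\label{eq:gamma}
\alpha(a)=\theta f_++(1-\theta)f_-,\qquad \gamma(a)=\frac{(1-\theta)\,a\,(f_+-f_-)}{\alpha(a)}.
\end{equation}
Uniformly in $\theta$, we have
\begin{equation}\label{eq:gprop}
ca^3\le\gamma(a)\le Ca^3,\qquad \gamma(a)\le\frac{1-\theta}{\theta},\qquad \lim_{a\to1}\gamma(a)=\frac{1-\theta}\theta .
\end{equation}
The middle bound holds because $\alpha\ge\theta f_+$. For the limit, the equation for $\tau_a$ gives $c\tau_a\le p_{\tau_a}(v_-)\le C\tau_a$, and Markov's inequality gives $p_{\tau_a}(v_-)\le v_-/\tau_a^2$. Hence $\tau_a\to0$, $f_-\to0$, and $f_+\to1$. The first pair of bounds now follows by compactness, since $v_+-v_-=a^2$ and $f_r'(v)>0$ for $r,v>0$.

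\begin{lemma}\label{lem:far}
Fix $\bar a<1$. Let $0\le a\le\bar a$ and $Q\in O(n)$, and suppose that all rows and columns of $Q-aI$ have $\ell_3$ norm at most $\delta\le c$. Then
\[
\Mh(Q)=\alpha(a)\big(Q+\gamma(a)I+\Delta\big),\qquad \|\Delta\|\le C(a+\delta)^2\delta+Cn^{-\kappa/10}.
\]
\end{lemma}

\begin{proof}
Passing to a point of $\mathcal N$ changes $Q$ and $\delta$ by at most $n^{-30}$. By Lemma~\ref{lem:thr}, it suffices to show that $\tau(Q)\ge c$ and to prove the expansion for $M(Q)$. Put $\eta=(a+\delta)^2\delta+1/n$.

Let $\ell$ have two bounded derivatives on $[0,1]$. Given $i\in S$, the variable $v_i$ has mean $v_+(Q_{ii})+O(1/n)$. Given $i\notin S$, it has mean $v_-(Q_{ii})+O(1/n)$. In both cases its variance is at most $\sum_{k\ne i}Q_{ik}^4\le\delta^4$, since the indicators of $k\in S$ are negatively correlated. Taylor's formula gives the conditional means of $\ell(v_i)$ as $\ell(v_\pm(Q_{ii}))+O(\eta)$. The two functions
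\[
x\mapsto\theta\ell(v_+(x))+(1-\theta)\ell(v_-(x)),\qquad x\mapsto x\big(\ell(v_+(x))-\ell(v_-(x))\big)
\]
have derivatives $O(x^2)$. For the first, this is because $\theta v_++(1-\theta)v_-$ is constant. Since $|Q_{ii}-a|\le\delta$, we obtain
\begin{align}
\EE\ell(v_i)&=\theta\ell(v_+(a))+(1-\theta)\ell(v_-(a))+O(\eta),\label{eq:t1}\\
Q_{ii}\big(\EE[\ell(v_i)\mid i\in S]-\EE\ell(v_i)\big)&=(1-\theta)a\big(\ell(v_+(a))-\ell(v_-(a))\big)+O(\eta).\label{eq:t2}
\end{align}
For $r\in[c,1]$ and $v\in[0,1]$, the functions $p_r(v)$ and $f_r(v)$ have bounded derivatives of each fixed order. Using $\ell=p_{\tau_a}$ in \eqref{eq:t1} gives $F_Q(\tau_a)=\theta+O(\eta)$. By \eqref{eq:slope}, $\tau=\tau(Q)=\tau_a+O(\eta)\ge c$.

Gaussian regression gives $\EE[z_j\mid y_i,S]=\ind\{j\in S\}Q_{ij}y_i/v_i$ when $v_i>0$. Therefore
\[
M(Q)_{ij}=Q_{ij}\,\EE[f_\tau(v_i)\mid j\in S].
\]
Let $\alpha_i=\EE f_\tau(v_i)$ and $D=M(Q)-\diag(\alpha_i)Q$. By \eqref{eq:t1} and \eqref{eq:t2}, $\alpha_i=\alpha(a)+O(\eta)$ and $D_{ii}=\alpha(a)\gamma(a)+O(\eta)$.

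To condition on $j\in S$, replace a random element $k$ of $S$ by $j$ whenever $j\notin S$. This changes $v_i$ by at most $Q_{ij}^2+Q_{ik}^2$, and the mean of $Q_{ik}^2$ is at most $1/(n-1)$. Thus $|D_{ij}|\le C(|Q_{ij}|^3+|Q_{ij}|/n)$. The off-diagonal part of $D$ has absolute row and column sums at most $C(\delta^3+n^{-1/2})$. By Schur's test, its spectral norm obeys the same bound.
\end{proof}

Near $I$, the update contracts provided that the error is spread over many directions. Such an error raises the cutoff of $H_s$ well above the standard deviation of every coordinate outside the support.

\begin{lemma}\label{lem:near}
Fix $\lambda>0$. Let $Q\in O(n)$, $E=Q-I$, and $\sigma=\sigma(Q)\le c$. If $\nu(Q)\ge\lambda\sigma$ or $\sigma\le n^{-10}$, then
\[
\|\pol\Mh(Q)-I-\theta E\|\le C(\sigma^c+n^{-c})\sigma .
\]
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:B}
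\Mh(Q)=\Sh+B,\qquad\|B-\theta E\|\le C(\sigma^c+n^{-c})\sigma.
\end{equation}
Indeed, let $D=\pol\Mh(Q)-I$. Lemma~\ref{lem:pol} with $\bar B=\Sh$ gives $\|D\|\le C\sigma$. The symmetry of $(I+D)^T(\Sh+B)$ gives $D-D^T=B-B^T+O(\sigma^2+\sigma n^{-\kappa/4})$. The lemma follows because $D+D^T=-D^TD$ and $E+E^T=-E^TE$.

The last identity also gives $|E_{ii}|\le\sigma^2/2$, and hence
\begin{equation}\label{eq:lin}
\theta^{-1}\EE[\Gamma_SEzz^T]=\frac{s-1}{n-1}E+\frac{n-s}{n-1}\diag(E_{ii})=\theta E+O(\sigma^2+\sigma/n).
\end{equation}

\emph{The case $\sigma\le n^{-10}$.} Call $z$ bad if $\min_{i\in S}|z_i|\le2n^{-10}\|z\|$. This event has probability at most $Cn^{3/2-10}$ and is independent of $\|z\|$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\frac1N\sum_{j:\,z_j\text{ bad}}\|z_j\|^2\le\frac1n
\end{equation}
except with probability $Cn^{-13/2}$. We assume \eqref{eq:bad} from now on. If $z$ is not bad, then $H_s(y)=\Gamma_Sy=z+\Gamma_SEz$. In all cases $\|H_s(y)-\Gamma_Sy\|\le2\sigma\|z\|$. So $B$ is within $C\sigma/n$ of the sample average of $\theta^{-1}\Gamma_SEzz^T$. Apply \eqref{eq:bern} to the trilinear expression $u^T\Gamma_SEzz^Tu'$, with $u,u',E$ in $1/6$-nets of their unit balls. Together with \eqref{eq:lin}, this proves \eqref{eq:B}.

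\emph{A lower bound on the cutoff.} Now let $\sigma>n^{-10}$. Replace $Q$ by a point of $\mathcal N$ within distance $n^{-30}$. Then $\sigma\ge n^{-10}/2$ and $\nu(Q)\ge\lambda\sigma/2$, and it suffices to prove \eqref{eq:B} with $\Mh(Q')$ on the left, for every neighbor $Q'$. Given $S$, the covariance of $y_{S^c}=(Ez)_{S^c}$ is at most $\sigma^2I$, and $v_i\ge1/2$ for $i\in S$.

The sum $\sum_{i\notin S}v_i=\sum_{i\notin S,k\in S}E_{ik}^2$ has mean at least $\theta(1-\theta)n\nu(Q)^2\ge cn\sigma^2$. Exchanging one element of $S$ changes it by at most $C\sigma^2$. By Azuma's inequality, it is at least half its mean w.o.p. Since its terms are at most $\sigma^2$, there are then at least $cn$ indices $i\notin S$ with $v_i\ge c\sigma^2$. Fix such an $S$.

Put $\bar\sigma=\max(\sigma,w)$ and $L=c_1\sqrt{\log(1/\bar\sigma)}$, and consider
\[
\sum_{i\notin S}\min\{1,(|y_i|/\sigma-L)_+\},\qquad \sum_{i\in S}\min\{1,(L+1-|y_i|/\bar\sigma)_+\}.
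\]
Choose $c_1$ small, and then the upper bound on $\sigma$ small. Then $L\ge2$, the first sum has mean at least $cn\PP(|g|>C(L+1))\ge n\sqrt{\bar\sigma}$, and the second has mean at most $Cn(L+1)\bar\sigma\le n\sqrt{\bar\sigma}/4$. Both sums are $\sqrt n/\bar\sigma$-Lipschitz in $z_S$. So the first exceeds the second except with probability $Ce^{-cn\bar\sigma^3}$. When it does, the entries outside $S$ with magnitude above $L\sigma$ outnumber the entries in $S$ with magnitude at most $L\sigma$. Thus
\begin{equation}\label{eq:cut}
\text{w.o.p., the $s$th largest magnitude in $y$ exceeds }L\sigma.
\end{equation}
In the two remaining cases we apply Lemma~\ref{lem:max}, given $S$, to $y_{S^c}/\sigma$ and to $y_S$. We mark these by the subscripts ``off'' and ``on''.

\emph{The case $\sigma\ge n^{-\kappa/20}$.} By \eqref{eq:cut} and Lemma~\ref{lem:thr}, $\tau\ge L\sigma-2w\ge L\sigma/2\ge n^{-1/16}$. Also
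\[
\theta=F_Q(\tau)\le\theta(1-c\tau)+C(\sigma/\tau)^3,
\]
so $\tau\le C\sigma^{3/4}$. By \eqref{eq:m} and \eqref{eq:m2}, the variable
\[
u^T(h_\tau(y)-\Gamma_Sy)=\sigma X_{\rm off}((\tau/\sigma,\infty))-X_{\rm on}([0,\tau])
\]
has $L^2$ norm at most $C\sigma e^{-L^2/32}+C\sigma^{9/8}\le C\sigma^{1+c}$. The Cauchy--Schwarz inequality and \eqref{eq:lin} give $\|M(Q)-I-\theta E\|\le C\sigma^{1+c}+C\sigma/n$. Both $\|\Mh(Q')-M(Q)\|$ and $\|\Sh-I\|$ are at most $n^{-\kappa/10}\le\sigma n^{-\kappa/20}$. This proves \eqref{eq:B}.

\emph{The case $n^{-10}/2\le\sigma<n^{-\kappa/20}$.} Here $L\ge c\sqrt{\log n}$. We use \eqref{eq:unif} with $h(z)=\Gamma_SQz$, for which $\|u^T(h(z)-z)\|_{\psi_2}\le C\sigma$. If $\|z\|>n$, then $G_u\le C\sigma\|z\|$ by \eqref{eq:two}. Otherwise, let $A$ be the set selected by $H_s(Q'z)$. Up to an error of norm $n^{-29}$,
\[
H_s(Q'z)-h(z)=\Gamma_{A\setminus S}\,y-\Gamma_{S\setminus A}\,y .
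\]
The set $A\setminus S$ is ordered for $y_{S^c}/\sigma$, and $A\cap S$ is ordered for $y_S$. Put $r=\sigma\log n$. Since $|A|=|S|$, the indices $i\in S\setminus A$ can be matched with distinct indices $k\in A\setminus S$. Each pair satisfies $|y_k|\ge|y_i|-2n^{-29}$. If $|y_i|>r$, this gives $|y_i|\le2(|y_k|-r/4)$. Hence
\[
G_u\le\sigma Y_{\rm off}([0,\infty))+2Y_{\rm on}([0,r])+2\big\|(|y_{S^c}|-r/4)_+\big\|+n^{-29}.
\]
Given $S$, the third term is $2\sigma$-Lipschitz in $z_S$ and vanishes w.o.p., so its $\psi_2$ norm is at most $C\sigma$. Lemma~\ref{lem:max} and \eqref{eq:m2} now give $K\le C\sigma\log^2n$. By \eqref{eq:cut}, w.o.p.\ the first term can be replaced by $\sigma Y_{\rm off}([L/2,\infty))$. Therefore
\[
\omega\le C\big(\sigma e^{-L^2/32}+r^{3/2}\big)\log n+Cn^{-14}\le\sigma n^{-c}.
\]
Equations \eqref{eq:unif} and \eqref{eq:lin} give \eqref{eq:B}.
\end{proof}

\subsubsection{The iteration}
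We now complete the proof of Theorem~\ref{thm1}. By conjugation invariance, $Q^0$ has the law of $UQ^0U^T$, where $U$ is an independent Haar matrix. By Lemma~\ref{lem:ball} and conditioning, we may therefore assume that
\begin{equation}\label{eq:init}
Q^0=URU^T,\qquad R\text{ deterministic and $\lambda$-regular},\qquad a(R)\ge\rho\ge n^{-b}.
\end{equation}
The data are assumed to satisfy \eqref{eq:bern} and \eqref{eq:bad}.

\emph{Step 1: the reference trajectory.} Let $\Phi_\gamma(\phi)=\arg(e^{\mathrm i\phi}+\gamma)\in[0,\phi]$, with $\arg0=0$. Starting from the angles of $R$, define
\begin{equation}\label{eq:se}
a_t=\frac1n\sum_{k=1}^n\cos\phi_k^t,\qquad \phi_k^{t+1}=\Phi_{\gamma(a_t)}(\phi_k^t).
\end{equation}
These are the angles of $R^0=R$ and $R^{t+1}=\pol(R^t+\gamma(a_t)I)$, where the polar factor is taken to be the identity on any kernel. Each $R^t$ is a function of $R$. Angles do not increase, so (R1) is preserved.

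For $\phi<\pi$ we have $\partial_\gamma\cos\Phi_\gamma(\phi)=\sin^2\phi/|e^{\mathrm i\phi}+\gamma|^3$ and $\sin\Phi_\gamma(\phi)=\sin\phi/|e^{\mathrm i\phi}+\gamma|$. Hence, on $[0,\pi]$,
\begin{equation}\label{eq:Phi}
\frac{\gamma\sin^2\phi}{(1+\gamma)^3}\le\cos\Phi_\gamma(\phi)-\cos\phi\le8\gamma,\qquad \sin\Phi_\gamma(\phi)\ge\frac{\sin\phi}{1+\gamma}.
\end{equation}
In particular $\nu(R^t)>0$ and $a_t<1$ for all $t$. For fixed $\bar a<1$, \eqref{eq:nu}, \eqref{eq:gprop}, and \eqref{eq:Phi} give
\begin{equation}\label{eq:drift}
ca_t^3\le a_{t+1}-a_t\le Ca_t^3\quad\text{and}\quad\nu(R^{t+1})\ge c\qquad\text{whenever }a_t\le\bar a,
\end{equation}
where $c$ depends on $\bar a$.

Choose $a_*\in(0,1/2)$ such that $\gamma\le1/4$ on $[0,a_*]$. Since $\theta\le1/2-\kappa$, \eqref{eq:gprop} gives $a_\dagger\in(1/2,1)$ and $\gamma_\dagger>1$ such that $\gamma\ge\gamma_\dagger$ on $[a_\dagger,1)$. These three numbers depend only on $\kappa$. A constant $\bar a\in(a_\dagger,1)$ will be chosen in Step~5. Let $t_1\le t_2\le t_3$ be the first times at which $a_t$ exceeds $a_*$, $a_\dagger$, and $\bar a$. By \eqref{eq:drift}, $t_1\le C/a_0^2$ and $t_3-t_1\le C$. We require $b\le\kappa/40$, so $t_3\le n$.

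Put $\bar Q^t=UR^tU^T$, and let $\Pi_\xi$ be the spectral projector of $Q^0$ for the angles at most $\pi-\xi$. For a fixed matrix $B$ with $\|B\|\le1$, the entries of $UBU^T$ are $2$-Lipschitz in $U$. On either component of $O(n)$, the mean of $UBU^T$ is $(\tr B/n)I$. On either component, a $1$-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-cnx^2}$ \cite[Prop.~2.2]{mm}. Apply this with $x=n^{-1/2}\log n$ to the matrices $R^t$, $t\le n$, and to the at most $n+1$ distinct projectors. W.o.p., for all $t\le n$, all $j$, and all $\xi\ge n^{-1/4}$,
\begin{equation}\label{eq:flat}
\text{the rows and columns of }\bar Q^t-a_tI\text{ have $\ell_3$ norm at most }n^{-1/7},\qquad\|(I-\Pi_\xi)e_j\|^2\le2\xi.
\end{equation}
We assume \eqref{eq:flat}. The total probability excluded so far is at most $n^{-5}$, and the rest of the proof is deterministic. Let $\Delta^t$ denote the error term of Lemma~\ref{lem:far} for $Q=Q^t$ and $a=a_t$.

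\emph{Step 2: the slow phase.} Put $d_t=\|Q^t-\bar Q^t\|$, so that $d_0=0$. We claim that $d_t\le n^{-\kappa/20}$ for $t\le t_1$. If this holds at a time $t<t_1$, then Lemma~\ref{lem:far}, with $1/2$ in place of $\bar a$, applies with $\delta=d_t+n^{-1/7}\le a_t$. It gives
\[
\|\Delta^t\|\le Ca_t^2d_t+Cn^{-\kappa/10}=o(a_t^2).
\]
Lemma~\ref{lem:pol} with $\Pi=I$ yields
\[
d_{t+1}\le\frac{d_t+\|\Delta^t\|}{1-\gamma(a_t)-\|\Delta^t\|}\le(1+Ca_t^2)d_t+Cn^{-\kappa/10}.
\]
Since $a_{t+1}\ge(1+ca_t^2)a_t$ for $t<t_1$, we have $\prod_{t<t_1}(1+Ca_t^2)\le a_0^{-C}$. Hence $d_{t+1}\le Ca_0^{-C}n^{-\kappa/10}$. The constants here depend only on $\kappa$. Choosing $b=b(\kappa)$ small enough closes the induction.

\emph{Step 3: crossing $\gamma=1$.} The matrix $\bar Q^t+\gamma(a_t)I$ can now be nearly singular, so we compare the trajectories away from the eigenvalue $-1$. Put $\xi_{t_1}=n^{-\kappa/20}$ and $\xi_{t+1}=\xi_t^{1/5}$. Since $t_3-t_1$ is bounded, $\xi_t\le n^{-c}$ for $t_1\le t\le t_3$. We claim that in this range
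\begin{equation}\label{eq:track}
\|(Q^t-\bar Q^t)\Pi_{\xi_t}\|\le\xi_t .
\end{equation}
Step~2 gives this at $t_1$. Suppose that it holds at $t$. The projector commutes with $\bar Q^t$, and
\[
(Q^t-\bar Q^t)^T=-(Q^t)^T(Q^t-\bar Q^t)(\bar Q^t)^T .
\]
So \eqref{eq:track} also holds for the transposed difference. By \eqref{eq:flat}, all rows and columns of $Q^t-\bar Q^t$ then have Euclidean norm at most $C\sqrt{\xi_t}$. If $t<t_3$, Lemma~\ref{lem:far} gives $\|\Delta^t\|\le C\sqrt{\xi_t}$.

The range of $\Pi_{\xi_{t+1}}$ lies in that of $\Pi_{\xi_t}$. On the smaller range, the singular values of $\bar Q^t+\gamma(a_t)I$ are at least $\sin\xi_{t+1}$. Lemma~\ref{lem:pol} gives
\[
\|(Q^{t+1}-\bar Q^{t+1})\Pi_{\xi_{t+1}}\|\le C\xi_t^{1/2-1/5}\le\xi_{t+1},
\]
which proves the claim. Steps 2 and 3 also show that
\begin{equation}\label{eq:frob}
\|Q^t-\bar Q^t\|_F\le n^{1/2-c}\qquad(t\le t_3).
\end{equation}

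\emph{Step 4: reaching a spectral neighborhood of $I$.} We have $\nu(Q^{t_2})\ge c\,\sigma(Q^{t_2})$, with $c$ independent of $\bar a$. If $t_2=0$, this is (R2). Otherwise it follows from \eqref{eq:frob} and from \eqref{eq:drift} with $a_\dagger$ in place of $\bar a$.

Define $\tilde Q^{t_2}=Q^{t_2}$ and $\tilde Q^{t+1}=\pol(\tilde Q^t+\gamma(a_t)I)$. For $t\ge t_2$, all singular values of $\tilde Q^t+\gamma(a_t)I$ are at least $\gamma_\dagger-1$. Applying Lemma~\ref{lem:pol} with $\Pi=I$ a bounded number of times gives $\|Q^{t_3}-\tilde Q^{t_3}\|\le n^{-c}$.

For $\gamma_\dagger\le\gamma\le1/\kappa$, the map $\Phi_\gamma$ has a bounded second derivative on $[0,\pi]$, and
\[
\Phi_\gamma(\phi)\le\frac\phi2,\qquad \Phi_\gamma(\phi)\le\frac{(1+C\phi)\phi}{1+\gamma}.
\]
Combine these with the last bound in \eqref{eq:Phi}. Over all steps together, the ratio of $\nu(\tilde Q^t)$ to the largest angle of $\tilde Q^t$ decreases by at most the finite factor $\prod_{k\ge0}(1+C\pi2^{-k})$. The largest angle lies between $\sigma(\tilde Q^t)$ and $\frac\pi2\sigma(\tilde Q^t)$. So there is $\lambda_1>0$, \emph{independent of $\bar a$}, with $\nu(\tilde Q^t)\ge4\lambda_1\sigma(\tilde Q^t)$ for all $t\ge t_2$.

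If $t_3=0$, then $Q^{t_3}=\tilde Q^{t_3}$. Otherwise \eqref{eq:drift} and \eqref{eq:frob} bound $\nu(Q^{t_3})$ below by a positive constant, so an error $n^{-c}$ is negligible. Moreover, $\nu(Q^{t_3})\le\sqrt{2(1-\bar a)}+n^{-c}$ by \eqref{eq:frob}. In both cases,
\begin{equation}\label{eq:enter}
\nu(Q^{t_3})\ge2\lambda_1\sigma(Q^{t_3})>0,\qquad \sigma(Q^{t_3})\le\sqrt{1-\bar a}\,/\lambda_1 .
\end{equation}

\emph{Step 5: the linear phase.} Write $\sigma_t=\sigma(Q^t)$ and $\Lambda_t=\nu(Q^t)/\sigma_t\le1$. Let $\omega_t=C(\sigma_t^c+n^{-c})$, with the constants of Lemma~\ref{lem:near} for $\lambda_1$. By \eqref{eq:enter}, choosing $\bar a$ close to $1$ makes $\sigma_{t_3}$ an arbitrarily small constant. As long as Lemma~\ref{lem:near} applies,
\[
(\theta-\omega_t)\sigma_t\le\sigma_{t+1}\le(\theta+\omega_t)\sigma_t\le(1-\kappa/2)\sigma_t,\qquad
\Lambda_{t+1}\ge\frac{\theta\Lambda_t-\omega_t}{\theta+\omega_t}\ge\Lambda_t-\frac{2\omega_t}\theta .
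\]
At this rate, $\sigma_t$ falls below $n^{-10}$ within $C\log n$ steps. The sum of $\omega_t$ over these steps is at most $C\sigma_{t_3}^c+Cn^{-c}\log n$. We fix $\bar a$ so that this sum is at most $\theta\lambda_1/2$. By induction, $\Lambda_t\ge\lambda_1$ until $\sigma_t\le n^{-10}$, after which the lemma needs no condition on $\Lambda_t$. Thus it applies at every $t\ge t_3$.

Since $\sum_{t\ge t_3}\sigma_t^c\le C$, we obtain $\sigma_t\le Cq^{t-t_3}\sigma_{t_3}$ for $t\ge t_3$, with $q=\theta+n^{-c}$. Also $\sqrt n\,\sigma_t\le C\|Q^0-I\|_F$ for $t\le t_3$. This follows from (R2) if $t_3=0$, and from $\|Q^0-I\|_F^2\ge2n(1-\bar a)$ otherwise. Hence
\[
\|Q^t-I\|_F\le\sqrt n\,\sigma_t\le Cq^{t-t_3}\|Q^0-I\|_F\qquad(t\ge0).
\]
As $t_3\le C/\rho^2$, absorbing the constant into $t_*$ proves the first bound in \eqref{eq:main}. The second follows from \eqref{eq:two} and $\|P\|=1$. \hfill$\blacksquare$

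\medskip
The proof used $(A_4)$ only to arrive at \eqref{eq:init}. It therefore gives a more general statement, which also identifies the error at every iteration.

\begin{theorem}\label{thm2}
Fix $\lambda,\zeta>0$ and assume $(A_1)$--$(A_3)$. Let $W^0=URU^TW^*$, where $U$ is Haar distributed and independent of the data, and $R$ is a deterministic $\lambda$-regular matrix with $\rho:=a(R)\ge n^{-b}$. For large $n$, with probability at least $1-n^{-5}$, the bounds \eqref{eq:main} hold with $\epsilon=\|W^0-W^*\|_F$, and
\[
\sup_{t\ge0}\Big|\frac{\|W^t-W^*\|_F^2}{2n}-(1-a_t)\Big|\le\zeta,
\]
where $a_t$ is given by \eqref{eq:gamma} and \eqref{eq:se}. Here $c$ and $C$ may also depend on $\lambda$ and $\zeta$.
\end{theorem}

\begin{proof}
Only the last bound remains. For $t\le t_3$ it follows from \eqref{eq:frob}. For $t>t_3$, both $\|W^t-W^*\|_F^2/(2n)$ and $1-a_t$ lie in $[0,\zeta]$, provided that $\bar a$ is chosen close enough to $1$ in Step~5.
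\end{proof}

The order of $t_*$ in Theorem~\ref{thm2} cannot be reduced. By \eqref{eq:drift}, $a_t\le2\rho$ for $t\le c/\rho^2$. Taking $\rho\le1/8$ and $\zeta=1/4$ shows that $\|W^t-W^*\|_F\ge\sqrt n$ throughout this time.

Two variants follow from the same proof. First, Lemmas~\ref{lem:ball} and \ref{lem:near} and Step~5 use only $\kappa\le\theta\le1-\kappa$. So in this wider range of sparsity, Theorem~\ref{thm1} holds for $\epsilon\le c\sqrt n$. Second, suppose that each iteration draws a new batch of $N$ signals. Given the past, $Q^t$ is fixed, and \eqref{eq:bern} is needed for only $e^{Cn}$ functions. Then $N\ge n^{1+\kappa}$ suffices, and a union bound gives the first estimate in \eqref{eq:main} for all $t\le n$.

The last result shows that the radius is optimal and that some starting points must be excluded.

\begin{proposition}\label{prop}
\begin{enumerate}[label=(\alph*)]
\item For any data and any $\epsilon\ge\sqrt{2n}$, the starting points from which every run of Algorithm~\ref{alg} converges to $W^*$ occupy at most a fraction $2^{1-n}/n!$ of $\mathcal B_\epsilon$.
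\item Assume $(A_1)$--$(A_3)$. For every $0<\epsilon\le1$ there is a deterministic $W^0\in\mathcal B_\epsilon$ such that, with probability $1-O(n^{-2})$,
\[
\|W^t-W^*\|_F\ge\epsilon-Ct/n\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $(W^t)$ is a run of the algorithm and $D$ is a signed permutation matrix, then $(DW^t)$ is also a run. So the $2^nn!$ matrices $DW^*$ have disjoint basins of equal Haar measure. The ball contains $\{W:\tr(WW^{*T})\ge0\}$, which has measure at least $1/2$.

(b) Let $Q^0$ be a rotation of the first two coordinates with $\|Q^0-I\|_F=\epsilon$. Then $Q^0z$ has at most $s+1$ nonzero entries, so
\[
\|Q^0z-H_s(Q^0z)\|^2\le\min_{i\in S,\,i>2}z_i^2 .
\]
The right side has mean $O(n^{-2})$ and second moment $O(n^{-4})$. By Chebyshev's inequality, with probability $1-O(1/N)$ the objective for the unnormalized data is at most $CN/n^2$ after the first sparse coding step. Neither step of the algorithm increases the objective. Both $Q^t[z_1,\dots,z_N]$ and $Q^{t+1}[z_1,\dots,z_N]$ are therefore within $C\sqrt N/n$ of the same coefficient matrix. Since $\Sh\succeq I/2$ w.o.p., we get $\|Q^{t+1}-Q^t\|_F\le C/n$ for every $t$.
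\end{proof}

By (b), a bound of the form \eqref{eq:main} with fixed $q<1$ and fixed $t_*$ can hold for every point of the ball only if $\epsilon=O(1/n)$. Theorem~\ref{thm1} gives such a bound for almost all points up to any fixed fraction of $\sqrt{2n}$.

\section{Relation to Earlier Experiments}\label{sec3}

We report no new simulations. The experiments in \cite{rmn1}, with $s/n=0.1$ and $0.2$, show a slow phase followed by linear convergence. In \cite{rmn2}, convergence to $W^*$ itself was also observed from large perturbations of $W^*$. Theorems~\ref{thm1} and \ref{thm2} establish both effects in high dimension for weakly correlated starting points.

The slow phase comes from the cubic drift in \eqref{eq:drift}. Similar plateaus are familiar in online independent component analysis \cite{br}, where a few directions are learned, while here all $n$ rows are learned together. The fast phase has factor $1/(1+\gamma(a))$ to first order, and this tends to $s/n$ as $a\to1$.

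\section{Conclusion}\label{sec4}

For Gaussian coefficients with a fixed fraction $s/n<1/2$ of nonzeros, Algorithm~\ref{alg} recovers the generating transform from almost all of a ball of radius $(1-o(1))\sqrt{2n}$, and this radius is optimal. Its error follows an explicit recursion on the eigenvalues of $W^0W^{*T}$. The result does not cover starting points that carry no information about $W^*$, from which recovery could hold only up to a signed permutation. We leave this case open, together with sublinear sparsity and the question of whether $n^{1+\kappa}$ signals suffice when the data are reused.

\end{document}
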